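# Provable learning of smoothed noisy-or networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear latent variable models, tensor methods come with a strong guarantee. Once the parameters are slightly perturbed, they can be learned to any accuracy in polynomial time, even if there are polynomially more hidden variables than visible ones.

We prove the same guarantee for a nonlinear model, the single-layer *noisy-or* network. The graph is unknown and arbitrary, except that each hidden variable must have $n^{\Omega(1)}$ children among the $n$ visible ones. We show that this condition cannot be weakened to $n^{o(1)}$. The priors are unknown and may be as large as $1/2$. The bounded edge weights are arbitrary up to an inverse polynomial random perturbation, so all the hidden variables may be nearly identical. From $\mathrm{poly}(n)/\varepsilon^2$ samples, our algorithm recovers the graph exactly and every parameter to within $\varepsilon$.

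The earlier algorithm of Arora, Ge, Ma and Risteski treats the nonlinearity as a systematic error, which persists however many samples are used. We keep all the nonlinear terms. Our main tool is a theorem, proved by rational interpolation, that these terms cannot hide one another in moments of constant order.

## 1 Introduction

The method of moments reduces the learning of several latent variable models to linear algebra. For mixture models, topic models and hidden Markov models, suitable moment tensors have low rank, and decomposing them reveals the parameters [AGH+14]. Degenerate instances defeat this method, but smoothed analysis [ST04] shows that they are fragile. Bhaskara et al. [BCMV14] proved that after an inverse polynomial perturbation, a tensor of large constant order can be decomposed efficiently, even when its rank is any fixed polynomial in the dimension. These results need the conditional mean of the data to be linear in the hidden variables. Arora, Ge, Ma and Risteski [AGMR17] asked whether such methods can reach nonlinear models, and proposed the noisy-or network as the test case.

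A single-layer noisy-or network has independent hidden variables $d_k\sim\mathrm{Ber}(\rho_k)$, $k\in[m]$, and a nonnegative weight matrix $W\in\mathbb R^{n\times m}$. Given $d$, the visible bits $s_1,\dots,s_n$ are independent, with
$$\Pr[s_i=0\mid d]=\exp\Big(-\sum_k W_{ik}d_k\Big).$$
Following the QMR-DT diagnosis system [SMH+91], we call the hidden variables *diseases* and the visible ones *symptoms*. Symptom $i$ is a *child* of disease $k$ if $W_{ik}>0$. The learner sees independent samples of $s$.

Most known algorithms rely on special structure in the graph. Kearns and Mansour [KM98] assume bounded fan-in and restricted weights. Halpern and Sontag [HS13] assume a known, sufficiently sparse graph, and Jernite et al. [JHS13] need singly coupled quartets of symptoms. Identifiability results are available when each disease has two private symptoms [Gu25], and locally when the symptoms are conditionally identically distributed [GKM+23].

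The closest work is [AGMR17], which decomposes a tensor of pointwise mutual information (PMI) values. Its random model has edge density $p$, a known common prior $\rho$, more symptoms than diseases, and $\rho pm$ below a small constant. It recovers the columns of $W$ with relative error $\widetilde O(\rho\sqrt{pm})$, and gives a similar bound under deterministic spectral assumptions. This error comes from discarding the nonlinear terms, so more samples do not reduce it.

**Our algorithm and analysis.** We use the bounded-density form of smoothed analysis [BV06].

**Definition 1.1.** Let $C$ be a positive integer. A random network is *$C$-smoothed* if the following hold.

1. The graph and the priors are fixed arbitrarily, with $m\le n^C$ and $n^{-C}\le\rho_k\le 1/2$. Every disease has at least $n^{1/C}$ children.
2. The edge weights are independent. Each has an arbitrary density on $[0,C]$ that is bounded by $n^C$. Non-edges have weight zero.
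3. With probability $1-o(1)$ over the weights, $\Pr[s_i=0]\ge n^{-C}$ for every $i$.

Condition 2 lets an adversary choose the weights up to uniform noise of width $n^{-C}$. Condition 3 says that each symptom is sometimes absent in a sample of polynomial size.

**Theorem 1.2 (Informally stated).** *For every $C$, a polynomial-time algorithm learns $C$-smoothed noisy-or networks. From $\mathrm{poly}(n)/\varepsilon^2$ samples it recovers the number of diseases and the graph exactly, and all weights and priors to within $\varepsilon$.*

For example, the theorem covers a complete bipartite graph with $n^{10}$ diseases, priors $1/2$ and weights of order $1/m$. There a single sample says almost nothing about any one disease. It also covers the random model of [AGMR17] whenever the nonzero weights have a bounded density and $pn\ge n^{\Omega(1)}$. In that model it removes the error floor, allows any polynomial $m$, and allows $\rho pm=O(\log n)$. It does not cover discrete weight distributions, which [AGMR17] permits, and the degree of our polynomial is very large.

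## 2 Preliminaries and overview

Throughout, $C$ is fixed, $\alpha=1/C$, $L=\lceil\log^2n\rceil$, and $n$ is large. "With high probability" means with probability $1-o(1)$. The classical results that we use are stated in Appendix F.

A *scale* is a number $n^{-a}$, where $a\ge1$ is a constant. We use finitely many scales. Set sizes, and constants hidden in $O(\cdot)$ and $\Omega(\cdot)$, may depend on their exponents. In contrast, **the symbols $\kappa,\kappa',\kappa_0,\kappa_1,\dots$ denote positive integers that depend only on $C$.** This distinction keeps the choice of parameters from being circular.

### 2.1 The algorithm in a nutshell

Put $\lambda_k=\rho_k/(1-\rho_k)\in[n^{-C},1]$ and $u_k(A)=\sum_{i\in A}W_{ik}$. As in [HS13, AGMR17], independence of the diseases gives
$$\Phi(A):=\log\Pr[s_i=0\ \ \forall i\in A]=\sum_k\log\big(1+\lambda_ke^{-u_k(A)}\big)-\sum_k\log(1+\lambda_k).\tag{2.1}$$
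Up to an additive constant, this equals
$$\sum_k\sum_{l\ge1}\frac{(-1)^{l+1}}{l}\lambda_k^l\prod_{i\in A}e^{-lW_{ik}}.\tag{2.2}$$
Thus each disease contributes infinitely many rank-one terms. Three difficulties follow.

*Difficulty 1:* The terms with $l\ge2$ can be far larger than the perturbation, which may be all that distinguishes two diseases. So they cannot be discarded. Nor can they be treated as separate components, because the vectors $(e^{-lW_{ik}})_i$ form a Vandermonde system whose conditioning may deteriorate faster than $\lambda_k^l$ decays. We use *collisions* instead. By pigeonhole, there are sets $A\ne A'$ of constant size with $u_k(A)\approx u_k(A')$ to any inverse polynomial accuracy. The difference $\Phi(A\cup B)-\Phi(A'\cup B)$ then removes all the terms of disease $k$ at once. This is a discrete form of the classical idea of annihilating a ridge function by an orthogonal derivative [BP99].

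*Difficulty 2:* To recognize collisions, we must infer from a small observed quantity that each disease contributes little to it. But the series (2.2) alternates, and the available values $u_k(B)$ may lie in a few tiny clusters. Section 2.2 rules out the resulting cancellations.

*Difficulty 3:* Isolating a disease distorts its contribution in a way that depends on its unknown weights. We therefore isolate it using only sets that collide with one another. What remains is nearly a rational function with two poles, and the poles reveal the weights.

We work with an estimate $\widehat\Phi$ satisfying $|\widehat\Phi(A)-\Phi(A)|\le\eta_*$ for $|A|\le 2Q$. The constant $Q$ and the scale $\eta_*$ are chosen last. We take $Q$ larger than all set sizes needed, and $\eta_*$ smaller by a factor $n$ than every other scale in the argument. Polynomially many samples suffice (Lemma A.1). A quantity is *negligible* if it is $O(\eta_*)$.

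### 2.2 Filters and the absence of cancellation

Write $x^A=\prod_{i\in A}x_i$. A *filter* is a multilinear polynomial $p=\sum_Ap_Ax^A$ of constant degree with $\sum_Ap_A=0$ and $\sum_A|p_A|\le1$. We multiply filters only when their variables are disjoint, and the product is then a filter.

For $B$ disjoint from the variables of $p$, let $p\Phi(B)=\sum_Ap_A\Phi(A\cup B)$. For instance, $p=\frac18(1-x_i)(1-x_j)(1-x_l)$ and $B=\emptyset$ give a multiple of an entry of the PMI tensor. By (2.1),
$$p\Phi(B)=\sum_k g_{p,k}\big(e^{-u_k(B)}\big),\qquad g_{p,k}(z):=\sum_Ap_A\log\big(1+\lambda_ke^{-u_k(A)}z\big).\tag{2.3}$$
Let $p(k,l)=\sum_Ap_Ae^{-lu_k(A)}$, which is multiplicative in $p$. The coefficient of $z^l$ in $g_{p,k}$ is $\pm\lambda_k^lp(k,l)/l$. Define the *strength* of $p$ on disease $k$ by
$$[p]_k=\max_{l\ge1}\,(\lambda_k/2)^l\,|p(k,l)|.$$
If the maximum is attained at $l$, then
$$2^{-l}\ge[p]_k,\qquad\text{and hence}\qquad e^{-l}\ge[p]_k^2.\tag{2.4}$$
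Write $\|g\|_\infty$ for the maximum of $|g|$ on $[0,1]$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *There is an absolute constant $\gamma>0$ such that every filter satisfies $[p]_k=O(\|g_{p,k}\|_\infty^\gamma)$ and $\|g_{p,k}\|_\infty=O([p]_k^\gamma)$.*

The algorithm draws ten disjoint *groups* $S_0,\dots,S_9$ of symptoms. Each symptom independently lands in each group with probability $n^{-\alpha/2}$, and is otherwise *free*. The last five groups are used only to repeat the procedure. For a filter on $S=S_0\cup\dots\cup S_3$, define its *response*
$$\|p\|_\Phi=\max\big\{|p\widehat\Phi(B)|:\ B\cap S=\emptyset,\ |B|\le Q\big\}.$$
The response can be computed from the data. Our main technical result says that it controls the strength on every disease.

**Theorem 2.2 (No cancellation).** *There is $\kappa_2$ such that the following holds with high probability. Let $\eta$ be a scale and let $p$ be any filter on $S$ of degree at most $q$, where $Q\ge q+\kappa_2$ and $\eta_*\le\eta^{\kappa_2}$.*

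*(a) If $[p]_k\ge\eta$ for some $k$, then $\|p\|_\Phi\ge\eta^{\kappa_2}$.*

*(b) If $\|p\|_\Phi\ge\eta$, then $[p]_k\ge\eta^{\kappa_2}$ for some $k$.*

It is essential that $\kappa_2$ does not depend on $q$, because finer collisions require larger sets.

### 2.3 Collisions

A *relation* in a group is a triple $r=(A,A',i)$, where $A,A'$ are subsets of the group of constant size and $i\in A$. Its *defect* for disease $k$ is
$$\delta_k(r)=\begin{cases}|u_k(A)-u_k(A')|&\text{if $i$ is a child of $k$,}\\ \infty&\text{otherwise.}\end{cases}$$
The marked symptom $i$ excludes diseases for which both sums vanish trivially. A relation defines two filters,
$$v_r=\tfrac12\big(x^A-x^{A'}\big),\qquad w_r=\tfrac12\big(x^{A\setminus i}-x^A\big).$$

**Lemma 2.3.** *For every disease $k$ and every filter $p$ whose variables avoid $A\cup A'$,*
$$\|g_{pv_r,k}\|_\infty\le\tfrac12\delta_k(r)\qquad\text{and}\qquad[pv_r]_k\ge\tfrac12[pw_r]_k^{2C+1}\min(1,\delta_k(r)).$$

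*Proof.* The first bound holds because $u\mapsto\log(1+be^{-u})$ is 1-Lipschitz for $b\ge0$. For the second, we may assume that $i$ is a child of $k$, since otherwise $[pw_r]_k=0$. Let $l$ attain $[pw_r]_k$. Then
$$\Big|\frac{v_r(k,l)}{w_r(k,l)}\Big|=\frac{|1-e^{l(u_k(A)-u_k(A'))}|}{e^{lW_{ik}}-1}\ge\tfrac12e^{-Cl}\min(1,\delta_k(r)).$$
Now apply (2.4). ∎

### 2.4 What smoothing provides

The following lemmas are proved in Appendix B. We assume their conclusions from now on. Let $\kappa_0=10C^2$, and cut $[0,C]$ into *bins* of length $n^{-\alpha/8}$.

**Lemma 2.4.** *With high probability:*

*(a) The edge weights are at least $n^{-\kappa_0}$, and any two differ by at least $n^{-\kappa_0}$.*

*(b) Every disease has at least $n^{\alpha/3}$ children in every group.*

*(c) For every disease $k$, with at most $\kappa_0$ exceptions, each non-free child has its weight in a bin that contains the weights of at least $n^{\alpha/9}$ free children of $k$.*

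**Lemma 2.5 (Many equal sums).** *For every scale $\eta$ there is a constant $q$ with the following property. Among any $n^{\alpha/3}$ or more vectors in $[-C,C]^2$, there are $\lceil n^{\alpha/4}\rceil$ disjoint nonempty sets of size at most $q$ whose sums agree up to $\eta$ in each coordinate.*

**Lemma 2.6 (Private relations).** *Fix a scale $\eta$. With high probability, for every disease $k$, every group contains a relation $r$ with $\delta_k(r)\le\eta$ and $\delta_{k'}(r)>n^{-\kappa_0}$ for all $k'\ne k$.*

**Lemma 2.7 (Isolators).** *There is $\kappa_1$ such that for every scale $\eta$ there is a constant $q$ with the following property. With high probability, for every disease $k$ and every group, there is a filter $Y$ on that group, of degree at most $q$, such that:*

*(i) The sets $D$ with $Y_D\ne0$ are nonempty sets of children of $k$, and their sums $u_k(D)$ agree up to $\eta$.*

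*(ii) For all $k'\ne k$, $0\le l\le L$ and $i\in[n]$,*
$$\sum_DY_De^{-lu_{k'}(D)}=\sum_{D\ni i}Y_De^{-lu_{k'}(D)}=0.$$

*(iii) $|Y(k,l)|\ge\eta^{\kappa_1}e^{-Cql}$ for $1\le l\le L$.*

We call $Y$ an *isolator for $k$ at scale $\eta$*. Let $q_0$ be the degree bound at scale $1/n$, which depends only on $C$.

For $b\in[0,1]$, expansion around $x=1/2$ shows that $\log(1+bx)$ and $1/(1+bx)$ are within $3^{-L}$ of polynomials of degree $L$ on $[0,1]$. So (ii) gives $\|g_{pY,k'}\|_\infty\le3^{-L}$ for $k'\ne k$. Hence
$$(pY)\widehat\Phi(B)=g_{pY,k}\big(e^{-u_k(B)}\big)+\text{negligible}.\tag{2.5}$$

## 3 Main Algorithm and Results

> **Algorithm 1: Learning noisy-or networks from collisions**
>
> **Inputs:** Samples, the constant $C$, and an accuracy $\varepsilon$.
>
> **Outputs:** The graph, and estimates of the weights and priors.
>
> 1. Compute $\widehat\Phi$ and draw the groups.
> 2. Enumerate the relations in $S_1$, and keep those that hold for exactly one disease (Section 5.2).
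> 3. For each kept relation, isolate its disease by linear programming and read off its weights outside $S_1\cup S_2\cup S_3$ (Sections 5.3 and 5.4).
> 4. Repeat Steps 2 and 3 with $S_5,\dots,S_9$ in place of $S_0,\dots,S_4$. Merge the results and compute the priors.
> 5. Refine the parameters by a Newton iteration (Appendix D).

**Theorem 3.1 (Main theorem).** *Fix $C$, and let $\varepsilon\in(0,1)$. Given $n^{O_C(1)}/\varepsilon^2$ samples from a $C$-smoothed network, Algorithm 1 runs in time $(n/\varepsilon)^{O_C(1)}$. With probability $1-o(1)$ over the weights, the samples and its own coins, it outputs $m$ and, up to a permutation of the diseases, the exact graph and estimates satisfying*
$$|\widehat W_{ik}-W_{ik}|\le\varepsilon,\qquad|\widehat\rho_k-\rho_k|\le\varepsilon\qquad\text{for all }i,k.$$

Apart from $m\le n^C$, the only assumption on the graph is the lower bound on the number of children. It has the right form.

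**Theorem 3.2 (Polynomial degree is necessary).** *Let $1\le r\le n^{o(1)}$. Consider $m=n$ diseases with priors $1/(n+1)$, all with the same $r$ children, and with independent weights uniform on $[1,1+1/n]$. Any estimator using $\mathrm{poly}(n)$ samples recovers $W$ to entrywise accuracy $n^{-3}$, up to a permutation of the diseases, with probability $o(1)$.*

These networks satisfy every other requirement of Definition 1.1 with $C=2$. Theorem 3.2 is proved in Appendix E.

Most of the work for Theorem 3.1 is in the following statement, which Sections 4 and 5 prove. Appendix D then analyzes Step 5.

**Proposition 3.3.** *Fix a scale $\tau\le n^{-C-\kappa_0-1}$. With high probability, Steps 1–4 use polynomial time and samples, recover the graph, and recover every $W_{ik}$ and $\log\lambda_k$ to within $O(n^C\tau)$.*

## 4 Ruling Out Cancellation

A bounded analytic function can be polynomially small on a few tiny intervals and still be of constant size elsewhere. The next lemma excludes this for a Cauchy transform whose measure is spread no more widely than the points at which it is observed. The interpolation identity in its proof is classical [Wal35].

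**Lemma 4.1.** *Let $E\subset[0,1]$ be finite and nonempty. Let $a_0\in[e^{-C},1]$ and $a_1,\dots,a_b\in[0,1]$, let $J\ge1$ be an integer, and let $0<\sigma\le h\le e^{-2C}/16$. Let $\mu$ be a signed measure on $[0,1]$ of total variation at most 1, supported within distance $h$ of $a_1E\cup\dots\cup a_bE$. Put*
$$G(z)=\int\frac{d\mu(x)}{1+xz}.$$
*Suppose that for every $y\in E$ there are $bJ$ points of $[0,1]$, within $h$ of $a_0y$ and pairwise at least $\sigma$ apart, at which $|G|\le\epsilon_0$. Then*
$$\|G\|_\infty\le(2\sqrt h)^J+\epsilon_0\,\sigma^{-(2C+5)bJ}.$$

*Proof.* Let
$$\beta_N=\min_{x_1,\dots,x_N\in[0,1]}\ \max_{y\in E}\ \prod_{i=1}^N|y-x_i|.$$
Then $\beta_0=1$, $\beta_N\le2^{-N}$ and $\beta_{|E|}=0$. Take the least $N$ with $\beta_N\le\sqrt h$. We have $1\le N\le|E|$ and $2^N\le2/\sqrt h\le1/h$. Put $M=bJN$. We choose two lists of $M$ nodes.

*Nodes for the measure.* Let $x_1,\dots,x_N$ attain $\beta_N$. Let $\xi_1,\dots,\xi_M$ list the points $a_jx_i$ for $j\in[b]$ and $i\in[N]$, each $J$ times. If $x\in[0,1]$ is within $h$ of $a_jE$, then $\prod_i|x-a_jx_i|\le\beta_N+Nh\le2\sqrt h$. All other factors are at most 1, so
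$$\prod_\nu|x-\xi_\nu|\le(2\sqrt h)^J\quad\text{on the support of }\mu.\tag{4.1}$$

*Nodes for the observations.* Choose $y_1,\dots,y_N\in E$ to maximize $\prod_{i<i'}|y_i-y_{i'}|$. Each $y_i$ maximizes $\prod_{i'\ne i}|y-y_{i'}|$ over $y\in E$, so
$$\prod_{i'\ne i}|y_i-y_{i'}|\ge\beta_{N-1}>\sqrt h.$$
In particular $|y_i-y_{i'}|>\sqrt h$ for $i\ne i'$. Let $z_1,\dots,z_M$ be the given points near $a_0y_1,\dots,a_0y_N$. Since $\sqrt h\le a_0/4$, points belonging to distinct $y_i$ and $y_{i'}$ are at least $a_0|y_i-y_{i'}|/2$ apart. Hence, for every $\nu$,
$$\prod_{\nu'\ne\nu}|z_\nu-z_{\nu'}|\ge\big(\sigma\sqrt h\,(a_0/2)^N\big)^{bJ}.\tag{4.2}$$

*Interpolation.* Define
$$\ell_\nu(z)=\prod_{\nu'\ne\nu}\frac{z-z_{\nu'}}{z_\nu-z_{\nu'}}\ \prod_{\nu'}\frac{1+\xi_{\nu'}z_\nu}{1+\xi_{\nu'}z}.$$
Then
$$\frac1{1+xz}-\sum_\nu\frac{\ell_\nu(z)}{1+xz_\nu}=\frac1{1+xz}\prod_\nu\frac{(\xi_\nu-x)(z-z_\nu)}{(1+xz_\nu)(1+\xi_\nu z)}.\tag{4.3}$$
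To check this, multiply by $(1+xz)\prod_\nu(1+\xi_\nu z)$. Both sides become polynomials in $z$ of degree at most $M$ that agree at $z_1,\dots,z_M$ and at $-1/x$. The case $x=0$ follows by continuity.

Let $z\in[0,1]$. By (4.1), the right side of (4.3) is at most $(2\sqrt h)^J$ in absolute value on the support of $\mu$. By (4.2), $M2^M\le4^M$ and $2^N\le1/h$,
$$\sum_\nu|\ell_\nu(z)|\le\Big(\frac{(8/a_0)^N}{\sigma\sqrt h}\Big)^{bJ}\le\sigma^{-(2C+5)bJ}.$$
Integrating (4.3) against $\mu$ finishes the proof. ∎

*Proof of Theorem 2.2.* For (b), equation (2.3) gives a disease with $\|g_{p,k}\|_\infty\ge\eta/(2m)$. Now apply Lemma 2.1.

For (a), write $\eta=n^{-a}$ and suppose $[p]_k\ge\eta$. Let $Y$ be an isolator for $k$ in $S_4$ at scale $1/n$. By (2.4), the index $l$ attaining $[p]_k$ satisfies $l\le L$ and $e^{-l}\ge\eta^2$. Lemma 2.7(iii) gives $[pY]_k\ge n^{-\kappa_1}\eta^{1+2Cq_0}$. By Lemma 2.1, $\|g_{pY,k}\|_\infty\ge\eta^\kappa$ for some $\kappa$.

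*Writing $g_{pY,k}$ as a Cauchy transform.* Fix $D_0$ with $Y_{D_0}\ne0$, and put $x_{A,D}=\lambda_ke^{-u_k(A)-u_k(D)}$. Since $\sum_DY_D=0$,
$$g_{pY,k}(z)=zG(z),\qquad G(z)=\sum_{A,D}p_AY_D\int_{x_{A,D_0}}^{x_{A,D}}\frac{dx}{1+xz}.$$
Thus $\|G\|_\infty\ge\eta^\kappa$. The measure defining $G$ has total variation at most 1 and lies within $1/n$ of the points $x_{A,D_0}$.

Let $X$ be the set of exceptional children in Lemma 2.4(c). Let $E$ consist of the numbers $e^{-u_k(A)}$, where $A$ ranges over sets of at most $q$ non-free children of $k$ outside $X$. Each $x_{A,D_0}$ lies in one of the dilates
$$\lambda_ke^{-u_k(D_0)-u_k(X')}E,\qquad X'\subseteq X.$$
There are $b\le2^{\kappa_0}$ of these, whatever the value of $q$.

*Finding observation points.* Put $h=n^{-\alpha/9}$, $\sigma=n^{-\kappa_0-1}$ and $J=\lceil20C\kappa a\rceil$, so that $(2\sqrt h)^J\le\eta^\kappa/2$. By Lemma 2.4(b,c), there are free children $j_1,\dots,j_{bJ}$ of $k$ with weights in a single bin. Put $a_0=e^{-W_{j_1k}}$.

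Given $y=e^{-u_k(A)}\in E$, replace the elements of $A$ by distinct free children from the same bins, avoiding $j_1,\dots,j_{bJ}$. Call the result $A^*$, and let $B_\nu=A^*\cup\{j_\nu\}$. The points $z_\nu=e^{-u_k(B_\nu)}$ are $\Omega(1)$ and lie within $(q+1)n^{-\alpha/8}\le h$ of $a_0y$. By Lemma 2.4(a), they are at least $\sigma$ apart. If $Q\ge q+q_0+1$, then
$$|(pY)\widehat\Phi(B_\nu)|=\Big|\sum_DY_D\,p\widehat\Phi(D\cup B_\nu)\Big|\le\|p\|_\Phi.$$
So (2.5) gives $|G(z_\nu)|=O(\|p\|_\Phi+\eta_*)$.

Lemma 4.1 now yields
$$\eta^\kappa/2\le O(\|p\|_\Phi+\eta_*)\cdot\sigma^{-(2C+5)bJ}.$$
Since $J\le21C\kappa a$, the last factor is at most $\eta^{-\kappa'}$ for some $\kappa'$. Any $\kappa_2>\max(\kappa+\kappa',q_0)$ proves (a). ∎

## 5 Isolating the Diseases

### 5.1 Testing two relations

**Lemma 5.1.** *There is $\kappa_3$ such that for every scale $\eta$ there is a polynomial-time procedure $\mathrm{Test}_\eta$ with the following guarantee. Let $r,r'$ be relations in two different groups among $S_1,S_2,S_3$.*

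*(a) If some disease $k$ has $\delta_k(r),\delta_k(r')\le\eta^{\kappa_3}$, then $\mathrm{Test}_\eta(r,r')$ accepts.*

*(b) If it accepts, then some disease $k$ has $\delta_k(r),\delta_k(r')\le\eta$.*

*Proof.* Put
$$\tau_0=n^{-(C+\kappa_1+2\kappa_0+1)},\quad\tau_1=\tau_0^{\kappa_2},\quad\tau_2=\tau_1^{\kappa_2},\quad\eta'=(\eta\tau_2^{2C+2})^{\kappa_2}.$$
Since $\eta\le1/n$, we can choose $\kappa_3$ so that $\eta^{\kappa_3}\le\eta'/2$. The test accepts if some filter $Y$ on $S_0$, of degree at most $q_0$, satisfies
$$\|Yw_rw_{r'}\|_\Phi\ge\tau_1,\qquad\|Yv_rw_{r'}\|_\Phi\le\eta'/2,\qquad\|Yw_rv_{r'}\|_\Phi\le\eta'/2.$$
After enumerating the set $B$ and the sign that witness the first inequality, this is a linear program of polynomial size.

For (a), take an isolator $Y$ for $k$ at scale $1/n$. The term $l=1$ gives $[Yw_rw_{r'}]_k=\Omega(n^{-C-\kappa_1-2\kappa_0})\ge\tau_0$. So Theorem 2.2(a) gives the first inequality. The other two follow from (2.5) and Lemma 2.3.

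For (b), Theorem 2.2(b) gives a disease with $[Yw_rw_{r'}]_k\ge\tau_2$. Theorem 2.2(a) gives $[Yv_rw_{r'}]_k<\eta\tau_2^{2C+2}$. Lemma 2.3 then implies $\min(1,\delta_k(r))\le2\eta\tau_2\le\eta$. The same argument applies to $r'$, with the same $k$. ∎

### 5.2 Naming the diseases

Put $\eta_0=n^{-\kappa_0}$, $\eta_1=\eta_0^{\kappa_3}$ and $\eta_2=\eta_1^{\kappa_3}$. Let $\omega\le\eta_2$ be a scale. A relation $r$ in $S_1$ is an *$\omega$-name* for $k$ if
$$\delta_k(r)\le\omega\qquad\text{and}\qquad\delta_{k'}(r)>\eta_2\ \text{ for all }k'\ne k.$$
The second threshold stays fixed as $\omega$ decreases.

**Lemma 5.2.** *In polynomial time we can compute a list of $\omega$-names in which every disease is named at least once.*

*Proof.* Consider all relations up to the size that Lemma 2.6 requires at scale $\omega^{\kappa_3}$. Call the relations supplied by that lemma *private*. Keep a relation $r$ in $S_1$ if both of the following hold.

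1. $\mathrm{Test}_\omega(r,r')$ accepts for some $r'$ in $S_2$.
2. Whenever $\mathrm{Test}_{\eta_1}$ accepts both $(r,r')$ and $(r,r'')$, with $r'$ in $S_2$ and $r''$ in $S_3$, the call $\mathrm{Test}_{\eta_0}(r',r'')$ also accepts.

Suppose $r$ is private for $k$. Condition 1 holds with $r'$ private for $k$. In Condition 2, only $k$ can witness an acceptance involving $r$. So $\delta_k(r'),\delta_k(r'')\le\eta_1$, and the last test accepts. Thus $r$ is kept.

Conversely, suppose $r$ is kept. By Condition 1, $\delta_k(r)\le\omega$ for some $k$. Suppose also that $\delta_{k'}(r)\le\eta_2$ for some $k'\ne k$. Take $r'$ private for $k$ and $r''$ private for $k'$. The first two tests in Condition 2 accept. The third rejects, because no disease has both defects at most $\eta_0$. This is a contradiction. ∎

### 5.3 Extracting one disease

Let $T=\kappa_2(\kappa_1\kappa_3+\kappa_0+C+1)$, which depends only on $C$. For $c\in\mathbb R^T$, put
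$$R_{c,\zeta,\zeta'}(z)=\sum_{j=1}^Tc_j\big[(1+\zeta z)^{-j}-(1+\zeta'z)^{-j}\big].$$

**Lemma 5.3.** *Fix a scale $\eta\le\eta_2$, and let $\omega$ be a sufficiently small scale. Given an $\omega$-name $r=(A,A',i)$ for $k$, we can find in polynomial time a filter $Y$ on $S_2$ and a set $D_0\subseteq S_2$ with the following property. For all $B$ disjoint from $S_1\cup S_2$ with $|B|\le Q$,*
$$(Yw_r)\widehat\Phi(B)=R_{c,\zeta,\zeta'}\big(e^{-u_k(B)}\big)+O(\eta^{T+1}),\tag{5.1}$$
*where $\zeta=\lambda_ke^{-u_k(D_0)-u_k(A\setminus i)}$, $\zeta'=\zeta e^{-W_{ik}}$, and $c$ is a vector with $\Omega(\eta^T)\le\|c\|_\infty\le O(1)$.*

*Proof.* Let $q$ be the degree bound for isolators at scale $\eta^{\kappa_3}$. For $i_0\in D_0\subseteq S_2$ with $|D_0|\le q$, compute
$$\mathcal D(D_0,i_0)=\big\{D\subseteq S_2:\ |D|\le q,\ \mathrm{Test}_\eta\big(r,(D_0,D,i_0)\big)\text{ accepts}\big\}.$$
Since $r$ names $k$, every member satisfies $|u_k(D)-u_k(D_0)|\le\eta$. By enumeration and linear programming, find a filter $Y$ supported on one of these families such that
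$$\|Yw_r\|_\Phi\ge\eta^T,\qquad\|Yv_r\|_\Phi\le\omega.\tag{5.2}$$

*A solution exists.* Take an isolator for $k$ at scale $\eta^{\kappa_3}$. If $\omega\le\eta^{\kappa_3}$, it is supported on one of the families, by Lemmas 2.7(i) and 5.1(a). It has $[Yw_r]_k=\Omega(n^{-C-\kappa_0}\eta^{\kappa_1\kappa_3})$, so Theorem 2.2(a) gives the first inequality. The second follows from (2.5) and Lemma 2.3.

*Any solution suppresses the other diseases.* For $k'\ne k$, Lemma 2.3 and Theorem 2.2(a) give
$$[Yw_r]_{k'}^{2C+1}\le2[Yv_r]_{k'}/\eta_2\le2(n\omega)^{1/\kappa_2}/\eta_2.$$
None of the exponents depends on the size of $r$. So for small enough $\omega$, Lemma 2.1 gives $\sum_{k'\ne k}\|g_{Yw_r,k'}\|_\infty\le\eta^{T+1}$.

*The remaining term is nearly rational.* With $\epsilon_D=u_k(D)-u_k(D_0)$,
$$g_{Yw_r,k}(z)=\tfrac12\sum_DY_D\big[\log(1+\zeta e^{-\epsilon_D}z)-\log(1+\zeta'e^{-\epsilon_D}z)\big].$$
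For $j\ge1$, the $j$th derivative of $\log(1+xe^{-\epsilon})$ in $\epsilon$ is a fixed polynomial of degree $j$ in $1/(1+xe^{-\epsilon})$. Expand to order $T$ in $\epsilon_D$. The terms of order zero vanish because $\sum_DY_D=0$. Constant terms cancel between the two logarithms, and the remainder is $O(\eta^{T+1})$. This proves (5.1) with $\|c\|_\infty=O(1)$. The first inequality in (5.2) forces $\|c\|_\infty=\Omega(\eta^T)$. ∎

### 5.4 Reading off the weights

We locate a pole of $R_{c,\zeta,\zeta'}$ from its values along a geometric progression of unknown ratio. Let $K=(2T+1)^2$ and
$$\Theta_\tau=\{(\zeta,\zeta',f):\ \tau\le\zeta'\le\zeta-\tau,\ \ \zeta\le1,\ \ \tau\le f\le1-\tau\}.$$
For $\vartheta=(\zeta,\zeta',f)$, let $V(c,\vartheta)=\big(R_{c,\zeta,\zeta'}(f^l)\big)_{l=0}^K$. Appendix C proves the following.

**Lemma 5.4.** *There is $\kappa_4$ such that for all small $\tau$, all $\vartheta,\tilde\vartheta\in\Theta_\tau$ and all $c,\tilde c\in\mathbb R^T$,*
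$$\|V(c,\vartheta)-V(\tilde c,\tilde\vartheta)\|_\infty<\tau^{\kappa_4}\|c\|_\infty\quad\Longrightarrow\quad|\zeta-\tilde\zeta|<\tau.$$

*Proof of Proposition 3.3.* Set $\eta=\min(\eta_2,\tau^{\kappa_4+1})$. Next choose $\omega\le\eta^{(T+1)\kappa_3}$ small enough for Lemma 5.3. These choices fix all set sizes, and then $Q$ and $\eta_*$. Compute the list of Lemma 5.2. Let $r$ in the list name $k$, and apply Lemma 5.3.

Search for disjoint sets $D_1,\dots,D_K\subseteq S_3$ of constant size, and $i_1\in D_1$, such that $\mathrm{Test}_{\eta^{T+1}}(r,(D_1,D_l,i_1))$ accepts for every $l$. They exist by Lemma 2.5, applied to the children of $k$. For any such choice, $i_1$ is a child of $k$ and each $u_k(D_l)$ is within $\eta^{T+1}$ of $u_k(D_1)$. Put $f=e^{-u_k(D_1)}$.

Evaluating (5.1) at $B=D_1\cup\dots\cup D_l$, for $l=0,\dots,K$, gives $V(c,(\zeta,\zeta',f))$ with error $O(\eta\|c\|_\infty)$. The triple $(\zeta,\zeta',f)$ lies in $\Theta_\tau$, because
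$$\zeta'=\Omega(n^{-C}),\qquad\zeta-\zeta'=\Omega(n^{-C-\kappa_0}),\qquad f=\Omega(1),\qquad1-f=\Omega(n^{-\kappa_0}).$$
Find the best fit in the maximum norm, by enumerating an $\eta$-net of $\Theta_\tau$ and solving a linear program for $\tilde c$. The fit is within $O(\eta\|c\|_\infty)$ of the true vector, so Lemma 5.4 recovers $\zeta$ to within $\tau$.

Now add a symptom $j\notin S_1\cup S_2\cup S_3$ to each set $B$. This multiplies $\zeta$ and $\zeta'$ by $e^{-W_{jk}}$, so the same procedure recovers $\zeta e^{-W_{jk}}$. The ratio gives $W_{jk}$ to within $O(n^C\tau)$.

The second run gives the weights outside $S_6\cup S_7\cup S_8$. Outputs for the same disease agree up to $O(n^C\tau)=o(n^{-\kappa_0})$ on the free symptoms. Outputs for different diseases differ by at least $n^{-\kappa_0}/2$ on some free symptom, by Lemma 2.4. So we can merge the outputs into one full column per disease. Thresholding at $n^{-\kappa_0}/2$ gives the graph. Finally, $\log\lambda_k=\log\zeta+u_k(D_0)+u_k(A\setminus i)$. ∎

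## 6 Conclusions

Single-layer noisy-or networks admit the same kind of smoothed guarantee as linear latent variable models. The nonlinear terms create no error floor. Small priors, undercompleteness and separation between the diseases are all unnecessary.

Our algorithm is not practical, and it does not address the question in [AGMR17] of subcubic sample complexity. It would be interesting to find the best exponent as a function of the perturbation size, and to handle more than one hidden layer.

## Appendix A. Sample complexity and strength of a filter

**Lemma A.1.** *For constant $Q$ and any $\beta\in(0,1)$, with high probability $n^{O(CQ)}/\beta^2$ samples suffice to estimate every $\Phi(A)$ with $|A|\le2Q$ to within $\beta$.*

*Proof.* The functions $\Pr[s_i=0\mid d]$ are decreasing in $d$. Harris's inequality gives
$$e^{\Phi(A)}\ge\prod_{i\in A}\Pr[s_i=0]\ge n^{-2CQ}.$$
By Hoeffding's inequality and a union bound, all the empirical frequencies have additive error at most $\beta n^{-2CQ}/2$. Take logarithms. ∎

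*Proof of Lemma 2.1.* The function $g=g_{p,k}$ is holomorphic and bounded by an absolute constant on $\{|z|<2,\ \mathrm{Re}\,z>-3/4\}$. Its Taylor series gives $|g|\le[p]_k$ on $[0,1/4]$. The two-constants theorem then gives $\|g\|_\infty=O([p]_k^\gamma)$.

Conversely, the same theorem gives $\max_{|z|\le2/3}|g(z)|=O(\|g\|_\infty^\gamma)$. By Cauchy's estimate,
$$(\lambda_k/2)^l|p(k,l)|\le l(3/4)^l\max_{|z|\le2/3}|g(z)|,$$
and $l(3/4)^l$ is bounded. ∎

## Appendix B. Properties of the smoothed model

*Proof of Lemma 2.4.* There are at most $n^{C+1}$ edges, so (a) fails with probability $O(n^{3C+2-\kappa_0})$. Part (b) is a Chernoff bound.

For (c), fix the weights. Call a bin *popular* for $k$ if it contains the weights of at least $n^{\alpha/8}$ children of $k$. By a Chernoff bound, with high probability at least half of the children in every popular bin are free. At most $2Cn^{\alpha/4}$ children of $k$ lie in the other bins. The probability that $\kappa_0$ of them are non-free is at most $(20Cn^{-\alpha/4})^{\kappa_0}=o(1/m)$. ∎

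*Proof of Lemma 2.5.* Sort the sums of the $q$-element subsets into squares of side $\eta$. Some square receives $\Omega(\eta^2n^{\alpha q/3})$ subsets. If $n^{\alpha q/12}\ge n/\eta^2$, this exceeds $q!\,n^{\alpha q/4}$. The sunflower lemma gives $\lceil n^{\alpha/4}\rceil$ of these subsets with a common pairwise intersection. Delete that intersection from each. ∎

Lemma 2.4(b) does not involve the weights. In the next two proofs we fix groups for which it holds.

*Proof of Lemma 2.6.* Condition on column $k$. Lemma 2.5 gives disjoint nonempty sets $A,A'$ of children of $k$ in the group, with $|u_k(A)-u_k(A')|\le\eta$. Pick $i\in A$ and let $r=(A,A',i)$. If $i$ is not a child of $k'$, then $\delta_{k'}(r)=\infty$. Otherwise, the randomness of $W_{ik'}$ alone gives $\Pr[\delta_{k'}(r)\le n^{-\kappa_0}]\le2n^{C-\kappa_0}$. Take a union bound over $k$, $k'$ and the groups. ∎

*Proof of Lemma 2.7.* This is a leave-one-out argument in the style of [BCMV14, ADM+18].

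Cut $[0,C]$ into cells of length $\eta/n$. With probability $1-O(1/n)$, every edge weight falls in a cell that has probability at least $\eta n^{-C-3}$ under its law. Fix $k$. Reveal the other columns, and reveal only the cells of the weights in column $k$. On the preceding event, these weights remain independent, with conditional densities at most $n^{2C+3}/\eta$.

Apply Lemma 2.5 at scale $\eta/n$ to the left endpoints of the cells of the children of $k$ in the group. We obtain $\lceil n^{\alpha/4}\rceil$ disjoint sets $A_j$, of size at most some constant $q'$, whose sums $u_k(A_j)$ agree up to $O(\eta/n)$. Put $t=4C(C+3)$ and $q=tq'$, and consider
$$Y=\sum_{|I|=t}c_I\prod_{j\in I}x^{A_j}.$$
Every such polynomial satisfies (i). Condition (ii) and the equation $\sum_Ic_I=0$ impose at most $n^{C+2}$ homogeneous linear constraints on $\Omega(n^{C+3})$ unknowns. Choose a solution with $\sum_I|c_I|=1$ as a function of the revealed data. Some coefficient has magnitude at least $n^{-t}$.

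For (iii) we use the following fact. Let $F$ be a homogeneous multilinear polynomial of degree $t$ that has a coefficient of magnitude $c$. If its variables are independent with densities at most $\Lambda$, then
$$\Pr\big[|F|<c(\beta/\Lambda)^t\big]\le2t\beta.$$
Indeed, write $F=XF'+F''$ for a variable $X$ of that monomial. Conditioned on the other variables, $|F|<|F'|\beta/\Lambda$ has probability at most $2\beta$. Induct on $F'$.

Now $Y(k,l)$ is such a polynomial in the independent variables $e^{-lu_k(A_j)}$, whose densities are at most $\Lambda=e^{Cq'l}n^{2C+3}/\eta$. Take $\beta=n^{-C-1}$. Except with probability $2t\beta$,
$$|Y(k,l)|\ge n^{-(3C+5)t}\eta^te^{-Cql}\ge\eta^{(3C+6)t}e^{-Cql}.$$
A union bound over $k$, $l\le L$ and the groups proves the lemma with $\kappa_1=(3C+6)t$. ∎

## Appendix C. Locating a pole

*Proof of Lemma 5.4.* First suppose that $V(c,\vartheta)=V(\tilde c,\tilde\vartheta)$ and $(c,\tilde c)\ne0$. Clear denominators in
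$$R_{c,\zeta,\zeta'}(f^x)-R_{\tilde c,\tilde\zeta,\tilde\zeta'}(\tilde f^x).$$
The result is a real linear combination of the $K$ exponentials $(f^a\tilde f^b)^x$, $0\le a,b\le2T$. It vanishes at $x=0,\dots,K$. By Rolle's theorem, a nonzero combination of at most $K$ real exponentials has fewer than $K$ real zeros. So the two functions agree as meromorphic functions of $x$.

If $c=0$, the first function has no poles. Otherwise its poles are exactly
$$\frac{\log\zeta+(2j+1)\pi\mathrm i}{\log(1/f)}\qquad\text{and}\qquad\frac{\log\zeta'+(2j+1)\pi\mathrm i}{\log(1/f)},\qquad j\in\mathbb Z.$$
Hence both $c$ and $\tilde c$ are nonzero. The imaginary parts of the poles give $f=\tilde f$, and the largest real part gives $\zeta=\tilde\zeta$.

Now minimize $\|V(c,\vartheta)-V(\tilde c,\tilde\vartheta)\|_\infty$ over the compact set defined by
$$\vartheta,\tilde\vartheta\in\Theta_\tau,\qquad|\zeta-\tilde\zeta|\ge\tau,\qquad\max(\|c\|_\infty,\|\tilde c\|_\infty)=1.$$
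We have just shown that the minimum is positive. It is a semialgebraic function of $\tau$ that depends only on $T$. So it is at least $\tau^{\kappa_4}$ for some $\kappa_4$ and all small $\tau$. The lemma follows by homogeneity in $(c,\tilde c)$. ∎

## Appendix D. Proof of Theorem 3.1

Once the graph is known, let $\theta$ collect the edge weights and the numbers $b_k=-\log\lambda_k$. With $\phi(u)=\log(1+e^{-u})$,
$$\Phi_\theta(A)=\sum_k\big[\phi(b_k+u_k(A))-\phi(b_k)\big].$$
We first show that this map is well conditioned at the true parameters. A dot denotes the derivative in a direction $\dot\theta$.

**Lemma D.1.** *There is $\kappa_5$ such that, with high probability, every direction with $\|\dot\theta\|_\infty=1$ satisfies $\max_{|A|\le\kappa_5}|\dot\Phi(A)|\ge n^{-\kappa_5}$.*

*Proof.* Put
$$\kappa=2(\kappa_1+C)+1,\qquad t=2\kappa,\qquad\Lambda=n^{2\kappa_0(t+2)^2},\qquad\eta=1/(n\Lambda).$$
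The exponents, and therefore all set sizes below, depend only on $C$. Suppose that $|\dot\Phi(A)|\le\eta^{t+1}$ on all sets used below. We derive a contradiction.

Fix $k$, and let $Y$ be an isolator for $k$ in $S_0$ at scale $\eta$. For $B$ disjoint from $S_0$,
$$Y\dot\Phi(B)=\sum_{k'}\sum_DY_D\,\phi'\big(b_{k'}+u_{k'}(D\cup B)\big)\big(\dot b_{k'}+\dot u_{k'}(D)+\dot u_{k'}(B)\big).$$
For $k'\ne k$, the factor $\phi'$ is within $3^{-L}$ of a polynomial of degree $L$ in $e^{-u_{k'}(D)}$. By the two identities in Lemma 2.7(ii), these diseases contribute $O(m3^{-L})$ in total.

For disease $k$, fix $D_0$ with $Y_{D_0}\ne0$, and put $\zeta=\lambda_ke^{-u_k(D_0)}$. Expand to order $t$ in $u_k(D)-u_k(D_0)$. Uniformly for $z\in(0,1]$,
$$\phi'\big(b_k+u_k(D)-\log z\big)=\frac{\Pi_D(z)}{(1+\zeta z)^{t+1}}+O(\eta^{t+1}),$$
where $\Pi_D$ is a polynomial of degree at most $t+1$ with bounded coefficients. Let $P_1=\sum_DY_D\dot u_k(D)\Pi_D$ and $P_2=\sum_DY_D\Pi_D$. Then
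$$P_1(z)+\big(\dot b_k+\dot u_k(B)\big)P_2(z)=O(\eta^{t+1})\qquad\text{at }z=e^{-u_k(B)}.\tag{D.1}$$

Write $\|P\|$ for the largest magnitude of a coefficient of $P$. We claim that $\|P_2\|=\Omega(\eta^\kappa)$. With $g=g_{Y,k}$, we have
$$P_2(z)/(1+\zeta z)^{t+1}=-zg'(z)+O(\eta^{t+1}).$$
Also $|g'(0)|=\lambda_k|Y(k,1)|=\Omega(n^{-C}\eta^{\kappa_1})$, and $|g''|\le1$ on $[0,1]$. At $z=|g'(0)|/2$ this gives $|zg'(z)|\ge|g'(0)|^2/4\ge\eta^\kappa$, which proves the claim.

By Lemma 2.5, there are disjoint nonempty sets $D_1,\dots,D_{2t+3}$ of children of $k$ in $S_1$ on which both $u_k$ and $\dot u_k$ agree up to $\eta^{t+1}$. Put $f=e^{-u_k(D_1)}$, and let $j\notin S_0\cup S_1$ be a child of $k$. Apply (D.1) to $D_1\cup\dots\cup D_l$, with and without $j$. For $l=0,\dots,2t+3$ we obtain
$$P_1(yf^l)+\big(\dot b_k+\beta+l\,\dot u_k(D_1)\big)P_2(yf^l)=O(\eta^{t+1}),$$
where $(y,\beta)$ is either $(1,0)$ or $(e^{-W_{jk}},\dot W_{jk})$.

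The left side is a combination of the sequences $f^{al}$ and $lf^{al}$, $0\le a\le t+1$. They form a confluent Vandermonde matrix with bounded entries, whose determinant has magnitude
$$\prod_af^a\prod_{a<a'}(f^a-f^{a'})^4=\Omega(1/\Lambda).$$
Inverting it, and using $y\ge e^{-C}$, gives
$$\|P_1+(\dot b_k+\beta)P_2\|=O(\Lambda\eta^{t+1})\qquad\text{for }\beta\in\{0,\dot W_{jk}\}.\tag{D.2}$$
Subtracting the two cases gives $|\dot W_{jk}|=O(\Lambda\eta^{t+1-\kappa})$. Repeating the argument with $S_2,S_3$ covers the remaining children $j$.

The same bound then holds for $\|P_1\|$. So (D.2) gives $|\dot b_k|=O(\Lambda\eta^{t+1-2\kappa})=O(1/n)$. Since $k$ was arbitrary, $\|\dot\theta\|_\infty=O(1/n)$, a contradiction. ∎

*Proof of Theorem 3.1.* View $\Phi_\theta$ as a vector indexed by the sets of size at most $\kappa_5$, and let $\mathcal J(\theta)$ be its Jacobian. Norms in this proof are Euclidean or spectral. By Lemma D.1 and the boundedness of $\phi''$, there is $M=n^{O_C(1)}$ such that $\mathcal J$ is $M$-Lipschitz and its least singular value at the true parameter $\theta$ is at least $2/M$. Put $\Delta=1/(8M^2)$.

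Proposition 3.3, with a small enough scale $\tau$, gives the graph and a point $\theta_0$ with $\|\theta_0-\theta\|\le\Delta$. Then $\mathcal J_0=\mathcal J(\theta_0)$ has full column rank and $\|\mathcal J_0^+\|\le M$. Step 5 iterates
$$\theta_{j+1}=\theta_j+\mathcal J_0^+\big(\widehat\Phi-\Phi_{\theta_j}\big).$$
While $\|\theta_j-\theta\|\le\Delta$, we have $\|\Phi_{\theta_j}-\Phi_\theta-\mathcal J_0(\theta_j-\theta)\|\le2M\Delta\|\theta_j-\theta\|$. Therefore
$$\|\theta_{j+1}-\theta\|\le\tfrac14\|\theta_j-\theta\|+M\|\widehat\Phi-\Phi_\theta\|.$$
By Lemma A.1, $n^{O_C(1)}/\varepsilon^2$ samples make the last term at most $\min(\Delta,\varepsilon)/2$. The iterates then stay within $\Delta$ of $\theta$, and reach error $\varepsilon$ after $O(\log(2/\varepsilon))$ steps. Finally, $\rho_k=1/(1+e^{b_k})$ is a 1-Lipschitz function of $b_k$. ∎

## Appendix E. Proof of Theorem 3.2

Fix a constant integer $t$ such that the number of samples is at most $n^{t/2}$. Signed measures on $\{0,1\}^r$, with the $\ell_1$ norm and convolution under coordinatewise OR, form a commutative Banach algebra. Its identity is the point mass at $0$. Let $\chi_i$ be the point mass at the $i$th unit vector minus the point mass at $0$. Then $\|\chi_i\|=2$, and $\exp(\sum_iw_i\chi_i)$ is the product law with $\Pr[s_i=0]=e^{-w_i}$.

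Write $W_{ik}=1+\xi_{ik}$, and note that $\lambda_k=1/n$. The law of the $r$ non-isolated symptoms is $(1+1/n)^{-n}\exp(H)$, where
$$H=\sum_{k=1}^n\sum_{l\ge1}\frac{(-1)^{l+1}}{l\,n^l}\exp\Big(l\sum_i\chi_i\Big)\exp\Big(l\sum_i\xi_{ik}\chi_i\Big),\qquad\|H\|\le2.$$
The argument of the last exponential has norm at most $2lr/n$. Truncating that exponential at degree $t$ changes $H$ by $O((r/n)^{t+1})$. The truncation depends on $W$ only through the power sums $\sum_k\prod_i\xi_{ik}^{a_i}$ with $\sum_ia_i\le t$. It is linear in them, with coefficients of bounded norm.

There are at most $(r+1)^t=n^{o(1)}$ power sums, each in $[0,n]$. Round them to multiples of $n^{-t}$. This partitions the weight matrices into $\exp(n^{o(1)})$ classes. Within a class, the laws of one sample are within $n^{-t+o(1)}$ in total variation. So replacing the samples by samples from a fixed representative of the class changes the success probability by $o(1)$.

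After this replacement, the law of the output depends only on the class. Any fixed output is correct for a set of weight matrices of probability at most $n!\,(2n^{-2})^n\le(2/n)^n$. Summing over the classes, the success probability is at most $o(1)+\exp(n^{o(1)})(2/n)^n=o(1)$. ∎

## Appendix F. Toolbox

**Two-constants theorem** [Ran95, §4.3]. Let $U\subset\mathbb C$ be a bounded connected open set, $I\subset U$ a closed segment of positive length, and $Z\subset U$ compact. There is $\gamma>0$ such that every holomorphic $g$ on $U$ with $|g|\le1$ satisfies $\max_Z|g|\le(\max_I|g|)^\gamma$.

**Sunflower lemma** [ER60]. Any family of more than $q!(P-1)^q$ sets of size $q$ contains $P$ sets whose pairwise intersections are all equal.

**Harris's inequality** [Har60]. If $f_1,\dots,f_q$ are nonnegative decreasing functions of independent bits, then $\mathbb E\prod_if_i\ge\prod_i\mathbb Ef_i$.

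**Growth of semialgebraic functions** [BCR98, §§2.2, 2.6]. A function defined by a first-order formula over the real field is semialgebraic. If $F$ is semialgebraic and positive on an interval $(0,\tau_0)$, then there is an integer $N$ such that $F(\tau)\ge\tau^N$ for all small $\tau>0$.
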